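# The Price of Monotonicity for Linear Bayes Estimators of the Potency Curve

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The potency curve in quantal bioassay is given a Dirichlet process prior with continuous mean $F_0$. The doses are fixed in advance, and the loss is squared error integrated against $F_0$. We show that a linear rule which always returns a nondecreasing curve in $[0,1]$ retains at least the fraction
$$\kappa=\frac54-\frac{3}{2\sqrt2}\tan\frac1{\sqrt2}=0.3436\ldots$$
of the no-sample Bayes risk, whatever the design and sample size. This constant is sharp. If monotonicity is required only with probability $p$, the best risk of a linear rule with $N$ subjects has exact order $\min[1,\{N^{-1}\log(N/(1-p))\}^{1/4}]$, for a fixed prior and $p$ bounded away from zero.

*Some key words:* Dirichlet process; Linear Bayes estimator; Lower bound; Order restriction; Quantal bioassay.

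## 1. INTRODUCTION

Linear Bayes estimators of a potency curve are easy to compute, but they need not be distribution functions. This paper determines how far that defect can be repaired without giving up linearity.

In a quantal assay, $n_j$ subjects receive the dose $t_j$ and $k_j$ of them respond, for $j=1,\dots,L$. Given the potency curve $F$, the counts are independent binomial variables with probabilities $F(t_j)$. We write $N=\sum n_j$. The prior is the Dirichlet process of Ferguson (1973) with parameter $MF_0$, and the loss is $\int(d-F)^2dW$ for a finite measure $W$.

Antoniak (1974) shows that the posterior is a mixture of Dirichlet processes, and Gelfand and Kuo (1991) compute it by sampling. Following Goldstein (1975), Kuo (1988) instead finds the best rule that is linear in $1,k_1,\dots,k_L$, and proves it consistent at the doses. She observes that it may fail to be monotone, reports that this is infrequent, and suggests pooling adjacent violators when it happens. She leaves open the problem of linear Bayes estimation under an order restriction.

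The usual methods of making a linear smoother monotone, such as those of Mukerjee (1988), Mammen (1991) and Hall and Huang (2001), are nonlinear. Pinelis (2020) studies kernel estimators that take monotone data to monotone curves, a weaker requirement than ours. Donoho and Johnstone (1998) show that linear estimators cannot improve on the squared error rate $N^{-1/2}$ over functions of bounded variation. We know of no earlier bound on the further loss in bioassay caused by requiring a linear estimate to be monotone.

Our results are as follows. Theorem 1 solves Kuo's problem in the limit of large $n_j$, for any doses and any $W$. It reduces the problem to the choice of $L$ weights in an explicit rule. Theorem 2 optimizes the weights and doses for $W=F_0$ and obtains the constant $\kappa$. Since $\kappa>1/3$, the unrestricted rule with two doses and large samples is better than every order restricted linear rule with any number of doses and subjects.

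One might hope that this loss is due to improbable response patterns. Theorem 3 shows that a polynomial loss remains when such patterns are excused. For fixed $M$ and $W=F_0$, asking for a monotone estimate even one time in a hundred slows the best linear risk from $O(N^{-1/2})$ to the order $(\log N/N)^{1/4}$.

Section 2 gives notation, and Section 3 treats rules that are always monotone. Sections 4 and 5 treat rules that are monotone with a given probability. Comparisons with Kuo's estimator are made in Section 6.

## 2. PRELIMINARY WORK

We assume that $F_0$ is continuous and measure doses on the scale of its quantiles, so that $F_0(t)=t$ on $(0,1)$. Except in Theorem 1, $W=F_0$. The norm of $L^2(0,1)$ is denoted by $\|\cdot\|$.

Subject $i$ receives a nonrandom dose $x_i\in(0,1)$ and has response $Y_i\in\{0,1\}$. The distinct doses are $t_1<\dots<t_L$. A *linear rule* has the form
$$d(t)=\lambda_0(t)+\sum_{i=1}^N\lambda_i(t)Y_i .$$
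Our lower bounds hold for this class, which contains Kuo's. The rules attaining them are linear in the counts. A rule is *proper* if it is nondecreasing with values in $[0,1]$ for every response vector.

The Bayes risk is $R(d)=E\|d-F\|^2$. Put $\Gamma(s,t)=\min(s,t)-st$. Then
$$EF(t)=t,\qquad \operatorname{cov}\{F(s),F(t)\}=\Gamma(s,t)/(M+1).\tag{2.1}$$
The no-sample Bayes risk is therefore $R_0=1/\{6(M+1)\}$. Conditioning on $F$ gives
$$E\{d(t)-F(t)\}^2=\{Ed(t)-t\}^2+\operatorname{var}\Big\{F(t)-\sum_{i=1}^N\lambda_i(t)F(x_i)\Big\}+\frac{M}{M+1}\sum_{i=1}^N\lambda_i(t)^2x_i(1-x_i).\tag{2.2}$$

Let $H_u(t)=1(u\le t)$. By Sethuraman (1994), $F=\sum_{a\ge1}h_aH_{u_a}$, where the locations $u_a$ are independent uniform variables, independent of the masses $h_a$. The masses sum to one, and with $q=M/(M+1)$,
$$E\sum_{a\ge r}h_a=q^{r-1},\qquad E\sum_ah_a^2=\frac1{M+1}.$$
For a linear rule of finite risk, define
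$$e_u=\lambda_0+\sum_{i=1}^N\lambda_iH_u(x_i)-H_u,\qquad \rho=\int_0^1\|e_u\|^2du,\qquad \nu=\sum_{i=1}^Nx_i(1-x_i)\|\lambda_i\|^2 .$$
Since $E(d\mid F)-F=\sum_a h_ae_{u_a}$, we have
$$(M+1)R(d)=\rho+M\Big\|\int_0^1e_u\,du\Big\|^2+M\nu.\tag{2.3}$$

## 3. DERIVATION OF THE ORDER RESTRICTED RULE

Let $w=(w_1,\dots,w_L)$ be a probability vector. Divide $[0,1]$ into consecutive intervals $\Theta_j$ of lengths $w_j$. For $\theta\in\Theta_j$, put $s(\theta)=t_j$ and $y(\theta)=k_j/n_j$. Define
$$A(\theta)=\int_0^\theta s,\qquad \mu=A(1),\qquad B(\theta)=\mu+\int_0^\theta(1-s).$$
Thus $A$ increases from $0$ to $\mu$, and $B$ from $\mu$ to $1$. Consider the rule
$$d_w(t)=\int_0^1\big[y(\theta)1\{A(\theta)\le t\}+\{1-y(\theta)\}1\{B(\theta)\le t\}\big]\,d\theta.\tag{3.1}$$
It gives dose $j$ the mass $w_j$. The responding fraction of that mass is spread uniformly over $A(\Theta_j)$, and the rest over $B(\Theta_j)$. The rule is linear and proper.

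We also need the notation
$$g_t(\theta)=1\{A(\theta)\le t<B(\theta)\},\qquad Q_t(w)=(M+1)\operatorname{var}\Big\{F(t)-\int_0^1g_t(\theta)F(s(\theta))\,d\theta\Big\}.$$
By (2.1), $Q_t(w)$ does not depend on $M$.

**Theorem 1:** For every proper linear rule $d$ there is a probability vector $w$ such that
$$(M+1)E\{d(t)-F(t)\}^2\ge Q_t(w)\quad\text{for all }t.\tag{3.2}$$
Conversely, for every $w$ and $t$,
$$(M+1)E\{d_w(t)-F(t)\}^2\le Q_t(w)+M\sum_j\frac{w_j^2}{4n_j}.\tag{3.3}$$
Hence, for any finite $W$, the infimum of the Bayes risk over proper linear rules tends to $(M+1)^{-1}\inf_w\int Q_t(w)\,dW(t)$ as $\min_j n_j\to\infty$.

PROOF. We first show that a proper rule satisfies
$$\sum_{i=1}^N\sup_t|\lambda_i(t)|\le1.\tag{3.4}$$
Take $\tau_1<\dots<\tau_r$, and adjoin formal points with $d(\tau_0)=0$ and $d(\tau_{r+1})=1$. Each increment $d(\tau_{l+1})-d(\tau_l)$ is an affine function of $Y$ that is nonnegative on $\{0,1\}^N$. Its value at $(\frac12,\dots,\frac12)$ is therefore at least $\frac12\sum_{i\ge1}|\lambda_i(\tau_{l+1})-\lambda_i(\tau_l)|$. For $i\ge1$, $\lambda_i$ vanishes at both formal points. Summing over $l$ gives $1\ge\sum_{i\ge1}\max_l|\lambda_i(\tau_l)|$, and (3.4) follows.

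Choose a probability vector with $w_j\ge\sum_{i:x_i=t_j}\sup_t|\lambda_i(t)|$. For fixed $t$ we can then write
$$\sum_{i\ge1}\lambda_i(t)F(x_i)=\int_0^1 g(\theta)F(s(\theta))\,d\theta\qquad\text{with } |g|\le1.$$
Expanding the variance in (2.2) about $g_t$, we find that the left side of (3.2) is at least
$$Q_t(w)+2\int_0^1(g_t-g)\,C_t(s)\,d\theta,\qquad\text{where}\quad C_t(x)=\Gamma(x,t)-\int_0^1g_t\,\Gamma(x,s)\,d\theta.$$
It suffices to show that $C_t\ge0$, and that $C_t(s(\theta))=0$ for almost every $\theta$ with $g_t(\theta)=0$.

Suppose $t\le\mu$. Then $g_t$ is almost everywhere the indicator of $[0,b]$, where $A(b)=t$. Consequently
$$C_t(x)=\min(x,t)-\int_0^b\min\{x,s(\theta)\}\,d\theta.$$
The integral is at most $x$ and at most $A(b)=t$, so $C_t\ge0$. If $x=s(\theta)$ with $\theta>b$, then $x\ge s$ on $[0,b]$ and $x\ge t$, so both terms equal $t$. The case $t>\mu$ follows on replacing $t$ by $1-t$ and $s(\theta)$ by $1-s(1-\theta)$. This proves (3.2).

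Finally, $Ey=A'$ and $1-Ey=B'$, so $Ed_w(t)=\min(t,\mu)+(t-\mu)^+=t$. The coefficient of $k_j/n_j$ in $d_w(t)$ is $\int_{\Theta_j}g_t\in[0,w_j]$. Now (2.2) gives (3.3). ∎

Remark: Inequality (3.4) is a form of the fact that an affine map from a cube into a simplex is a mixture of maps that each use one coordinate; compare Barrett (2007). For fixed doses, the covariance matrix of the $F(t_j)$ is nonsingular. By (2.2), the Bayes risk at $t_j$ can then tend to zero only if $\sum_{i:x_i=t_j}\lambda_i(t_j)\to1$. For proper rules this can happen at no more than one dose.

**Theorem 2:** Let $W=F_0$. For every $M>0$, every design and every proper linear rule,
$$R(d)\ge\kappa R_0.$$
For every $N$ there are a design with $N$ subjects and a proper linear rule for which
$$R(d)\le\Big(\kappa+\frac{3M}{2N}+\frac1{N^2}\Big)R_0.$$

PROOF. We evaluate $\Psi=\int_0^1Q_t(w)\,dt$ by expanding the variance into three terms. The first is $\int\Gamma(t,t)dt=1/6$. Since $s$ is nondecreasing, $A\le s\le B$, and the cross term is
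$$-2\int_0^1\!\!\int_{A}^{B}\Gamma(s,t)\,dt\,d\theta=-\int_0^1\{s(1-s)-(1-s)A^2-s(1-B)^2\}\,d\theta .$$
The last term is
$$2\iint_{\theta<\theta'}s(\theta)\{1-s(\theta')\}\{B(\theta)-A(\theta')\}\,d\theta\,d\theta'=2\int_0^1\{sB(1-B)-(1-s)A^2\}\,d\theta .$$
Add these terms and use $\int\{sA^2+(1-s)B^2\}=\int(A'A^2+B'B^2)=1/3$. The result is
$$\Psi=\frac12+\int_0^1(s^2-A^2-B^2)\,d\theta.$$
Put $\ell=B-A$. Then $A+B=\mu+\theta$, $s=(1-\ell')/2$, $\ell(0)=\mu$ and $\ell(1)=1-\mu$. Hence
$$\Psi=\frac1{12}+\frac{\mu(1-\mu)}2+\frac14\int_0^1(\ell'^2-2\ell^2)\,d\theta.\tag{3.5}$$

Let
$$\ell_*(\theta)=\frac{\cos\{\sqrt2(\theta-\frac12)\}}{2\cos(1/\sqrt2)}.$$
It satisfies $\ell_*''=-2\ell_*$, $\ell_*(0)=\ell_*(1)=\frac12$ and $\ell_*'(0)=-\ell_*'(1)=\tan(1/\sqrt2)/\sqrt2$. The difference $f=\ell-\ell_*$ has $f(0)=-f(1)=\mu-\frac12$. Substitute $\ell=\ell_*+f$ in (3.5) and integrate by parts. The cross term is $\frac12[\ell_*'f]_0^1=0$, and we obtain
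$$\Psi=\frac\kappa6+\frac14\int_0^1f'^2-\frac12\int_0^1f^2-\frac12f(0)^2.\tag{3.6}$$
Because $f(0)+f(1)=0$, we have $2|f(\theta)|\le\int|f'|$ for every $\theta$. Thus $\sup f^2\le\frac14\int f'^2$, and $\Psi\ge\kappa/6$. The lower bound follows from (3.2).

For the upper bound, let
$$s_*(\theta)=\frac{1-\ell_*'(\theta)}2=\frac12+\frac{\sin\{\sqrt2(\theta-\frac12)\}}{2\sqrt2\cos(1/\sqrt2)}.\tag{3.7}$$
This function is increasing with values in $(0,1)$. Take $L=N$, $n_j=1$ and $w_j=1/N$, and let $t_j$ be the average of $s_*$ over $\Theta_j$. Then $\ell$ is the polygonal interpolant of $\ell_*$. Since $|\ell_*''|<1.4$, we have $|f'|\le0.7/N$. By (3.6), $6\Psi\le\kappa+N^{-2}$, and (3.3) completes the proof. ∎

Remark: Theorems 1 and 2 use the prior only through (2.1), as does Kuo's estimator. The doses given by (3.7) do not depend on $M$, and they all lie between the prior quantiles $0.197$ and $0.803$.

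## 4. INCREMENTS OF AN ACCURATE LINEAR RULE

We now drop the restriction on the range and allow monotonicity to fail. Let $\mathcal E$ be the event that $d$ is nondecreasing. Probabilities refer to the joint law of $F$ and the responses.

For a Lipschitz function $\chi$ with $\chi(0)=\chi(1)=0$, write $\langle f,\chi\rangle=-\int_0^1f\chi'$. Then
$$|\langle f,\chi\rangle|\le\|f\|\,\|\chi'\|\le\|f\|\operatorname{Lip}\chi,\qquad \langle H_u,\chi\rangle=\chi(u).$$
Also $\langle f,\chi\rangle\ge0$ when $f$ is nondecreasing and $\chi\ge0$.

Let $m$ be a multiple of $4$, and form the cells $\Delta_j=[(j-1)/m,j/m)$. The $m/2$ cells inside $[\frac14,\frac34)$ are called *central*. Let $\phi_j$ be the symmetric tent function of height one on $\Delta_j$, and put
$$Z_j=\langle d,\phi_j\rangle.$$
These smoothed increments are all nonnegative on $\mathcal E$.

Lemma 1 says that most of them are small when an accurate rule is monotone. This requires some care, because $F$ has atoms in every interval.

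**Lemma 1:** Let $\alpha,\gamma\in(0,1)$. There are constants $C_1$ and $m_0$, depending only on $M,\alpha,\gamma$, with the following property. Suppose that $m\ge m_0$ and that $d$ is linear with $R(d)\le1/m$. Then, with probability at least $P(\mathcal E)-3\gamma$, the event $\mathcal E$ occurs and $Z_j\le C_1m^{-3/2}$ for all but at most $\alpha m$ central cells.

PROOF. In this proof $C$ denotes constants depending only on $M,\alpha,\gamma$. Given the masses, draw independent labels $z_i$ with $P(z_i=a)=h_a$, independently of the locations, and set $Y_i=H_{u_{z_i}}(x_i)$. This realizes the model. Let $\omega$ denote all masses, labels and locations, and put $D_\omega=d-F$.

*(1) Moving a block of atoms.* For $l\ge1$, let $U_l=\{u_a:2^{l-1}\le a<2^l\}$. Obtain $\omega'$ from $\omega$ by replacing these locations by independent copies, which form a set $U_l'$. Given the masses and labels, $D_\omega-D_{\omega'}$ is a sum over the block of the independent centred terms
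$$\sum_i1(z_i=a)\lambda_i\{H_{u_a}(x_i)-H_{u_a'}(x_i)\}-h_a(H_{u_a}-H_{u_a'}).$$
Given instead the masses and locations, such a term has mean $h_a(e_{u_a}-e_{u_a'})$. Its integrated conditional variance is at most $h_a\sum_i\|\lambda_i\|^2\{H_{u_a}(x_i)-H_{u_a'}(x_i)\}^2$. Its expected squared norm is therefore at most $2(\rho+\nu)Eh_a$. By (2.3),
$$E\|D_\omega-D_{\omega'}\|^2\le C_2\,q^{2^{l-1}}/m,$$
where $C_2$ depends only on $M$. Put
$$r_l=\gamma^216^{-l},\qquad \eta_l^2=2\gamma^{-2}4^lC_2\,q^{2^{l-1}}/m.$$
Call the pair $(\omega,\omega')$ *regular* if $\operatorname{dist}(U_l,U_l')\ge r_l$ and $\|D_\omega-D_{\omega'}\|\le\eta_l$. By a union bound and Markov's inequality, it is irregular with probability at most $\gamma^24^{-l}$.

*(2) Finding partners within $\mathcal E$.* Choose $K$ with $\sqrt m/2<2^K\le\sqrt m$. Let $\Pi_l=\prod_{v=1}^l(2/r_v)$, so that $32^l\le\Pi_l\le e^{Cl^2}$, and put $\epsilon_K=m^{-1/2}/\Pi_K$. Define
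$$\mathcal A_K=\mathcal E\cap\Big\{\sum_{a\ge2^K}h_a\le\epsilon_K\Big\}.$$
The sum has mean $q^{2^K-1}$, so $P(\mathcal A_K)\ge P(\mathcal E)-\gamma$ for large $m$.

For $l=K,\dots,1$, let $\mathcal A_{l-1}$ consist of those $\omega\in\mathcal A_l$ for which resampling block $l$ has positive probability of producing a regular pair with $\omega'\in\mathcal A_l$. Put $\mathcal S=\mathcal A_l\setminus\mathcal A_{l-1}$. Given their common coordinates, $\omega$ and $\omega'$ are independent and identically distributed. Almost every pair with both members in $\mathcal S$ is irregular. Hence
$$P(\mathcal S)^2\le P(\omega\in\mathcal S,\ \omega'\in\mathcal S)\le\gamma^24^{-l}.$$
It follows that $P(\mathcal A_0)\ge P(\mathcal E)-2\gamma$.

*(3) A one-sided bound.* Define $\epsilon_{l-1}=(2\epsilon_l+\eta_l)/r_l$ for $l=K,\dots,1$. We claim that
$$\langle D_\omega,\chi\rangle\ge-\epsilon_l\operatorname{Lip}\chi\tag{4.1}$$
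whenever $\omega\in\mathcal A_l$ and $\chi\ge0$ vanishes on $\{0,1\}\cup U_1\cup\dots\cup U_l$.

For $l=K$ this holds because $\langle d,\chi\rangle\ge0$ and $\langle F,\chi\rangle\le\epsilon_K\sup\chi$.

Assume the claim for $l$, and let $\omega$ and $\chi$ satisfy its conditions for $l-1$. Choose a regular partner $\omega'\in\mathcal A_l$, and put $\zeta=\min\{1,\operatorname{dist}(\cdot,U_l)/r_l\}$. Then $\chi\zeta$ also vanishes on $U_l$, and $\chi(1-\zeta)$ also vanishes on $U_l'$. Since $\sup\chi\le\frac12\operatorname{Lip}\chi$, both have Lipschitz constant at most $\operatorname{Lip}\chi/r_l$. Write
$$\langle D_\omega,\chi\rangle=\langle D_\omega,\chi\zeta\rangle+\langle D_{\omega'},\chi(1-\zeta)\rangle+\langle D_\omega-D_{\omega'},\chi(1-\zeta)\rangle.$$
Apply (4.1) to the first two terms and regularity to the third. This proves the claim for $l-1$.

The recursion gives $\Pi_{l-1}\epsilon_{l-1}=\Pi_l\epsilon_l+\Pi_l\eta_l/2$. The doubly exponential decay of $\eta_l$ gives $\sum_{l\ge1}\Pi_l\eta_l\le Cm^{-1/2}$. Therefore
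$$\epsilon_l\le C\,32^{-l}m^{-1/2}\qquad(0\le l\le K).\tag{4.2}$$

*(4) Cutting out the atoms.* Let $\psi_0(t)=\min(t,1-t)$ and
$$\psi_l=\min\{\psi_{l-1},\ \alpha^{-1}4^l\operatorname{dist}(\cdot,U_l)\}.$$
The function $\psi_{l-1}-\psi_l$ satisfies the conditions of (4.1) for $l-1$, and has Lipschitz constant at most $2\cdot4^l/\alpha$. With probability at least $P(\mathcal E)-3\gamma$, we have $\omega\in\mathcal A_0$ and $\|D_\omega\|^2\le1/(\gamma m)$. On this event, (4.1) and (4.2) give
$$\langle d,\psi_K\rangle=\langle F,\psi_K\rangle+\langle D_\omega,\psi_0\rangle-\sum_{l=1}^K\langle D_\omega,\psi_{l-1}-\psi_l\rangle\le Cm^{-1/2}.$$

We have $\psi_K\ge\frac14$ throughout a central cell unless that cell comes within $\alpha4^{-l-1}$ of some $U_l$ with $l\le K$. For large $m$, the number of such exceptional cells is at most
$$\sum_{l=1}^K2^{l-1}\big(\tfrac12\alpha4^{-l}m+2\big)\le\alpha m/4+2\sqrt m\le\alpha m/2.$$
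Summing over the other central cells, $\sum\phi_j\le4\psi_K$. As $d$ is nondecreasing, $\sum Z_j\le4Cm^{-1/2}$. At most $\alpha m/2$ of these nonnegative terms exceed $8C\alpha^{-1}m^{-3/2}$. ∎

The next lemma says that many $Z_j$ place substantial weight on a few subjects.

**Lemma 2:** Put $c_0=1/\{4096(M+1)\}$, and suppose $R(d)\le c_0/m$. There is a set $J$ of at least $m/4$ central cells such that, for $j\in J$,
$$Z_j=V_j-T_j,\qquad T_j=\sum_{i\in S_j}c_iY_i,\qquad c_i>0,\qquad\sum_{i\in S_j}c_i\ge\tfrac14 .$$
Here $S_j$ is a set of at most $8N/m$ subjects with doses in $\Delta_j$, and $V_j$ is an affine function of the responses outside $S_j$.

PROOF. By (2.3), $\rho\le1/(4096m)$. Thus at most $m/8$ cells have $\int_{\Delta_j}\|e_u\|^2du>1/(512m^2)$. At most $m/8$ cells contain more than $8N/m$ subjects. Let $J$ consist of the remaining central cells.

Fix $j\in J$. By averaging over the first quarter of $\Delta_j$, we find a point $u$ there such that $u'=u+1/(4m)$ satisfies $\|e_u\|^2+\|e_{u'}\|^2\le1/(128m)$. Since $\|\phi_j'\|=2\sqrt m$,
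$$\sum_{i:\,u\le x_i<u'}\langle\lambda_i,\phi_j\rangle=\phi_j(u)-\phi_j(u')+\langle e_u-e_{u'},\phi_j\rangle\le-\tfrac12+\tfrac14.$$
Take $S_j=\{i:x_i\in\Delta_j,\ \langle\lambda_i,\phi_j\rangle<0\}$ and $c_i=-\langle\lambda_i,\phi_j\rangle$. ∎

We also need two standard facts about independent sums, and include their short proofs. The second uses the bound on influences of a monotone Boolean function, as in Peres (2004).

**Lemma 3:** (a) For $0<b<\frac12$ there is $\beta\in(0,1)$ with the following property. Let $T=\sum c_iY_i$ involve at most $n$ independent Bernoulli variables with means in $[b,1-b]$, where $c_i\ge0$ and $\sum c_i\ge\frac14$. Then $P(T\le ET)\ge\beta$, and for every integer $\Lambda\ge1$,
$$P\big\{T-ET\ge\tfrac14\beta(1+n/\Lambda)^{-1/2}\big\}\ge\beta^\Lambda .$$

(b) Let $\xi_0,\dots,\xi_r$ be independent real variables and let $I=1(\sum\xi_l\le0)$. Obtain $I^{(l)}$ by replacing $\xi_l$ by an independent copy $\xi_l'$. Then $\sum_{l=1}^rP(I\ne I^{(l)})\le\sqrt r$.

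PROOF. (a) For any real coefficients, $X=\sum c_i(Y_i-EY_i)$ satisfies
$$EX^2\ge b(1-b)\sum c_i^2,\qquad EX^4\le3(EX^2)^2+\sum c_i^4.$$
Unless $X=0$, Hölder's inequality gives $2EX^+=E|X|\ge(EX^2)^{3/2}(EX^4)^{-1/2}$. The Paley–Zygmund inequality applied to $X^+$ then yields
$$P\Big\{X\ge\beta\Big(\sum c_i^2\Big)^{1/2}\Big\}\ge\beta\tag{4.3}$$
for some $\beta=\beta(b)$. This is trivially true if $X=0$. Applying it to $ET-T$ proves the first assertion.

For the second, split the variables into $\Lambda$ groups, possibly empty, of size at most $1+n/\Lambda$. With probability at least $\beta^\Lambda$, the event in (4.3) occurs in every group. Apply the Cauchy–Schwarz inequality within each group and add.

(b) Condition on $\xi_0$ and on the unordered pairs $\{\xi_l,\xi_l'\}$. Then $I$ is a nonincreasing function of independent fair signs $\varepsilon_l$, which select the smaller or larger member of each pair. The probability that reversing $\varepsilon_l$ changes $I$ is $E\{(1-2I)\varepsilon_l\}$. The sum of these probabilities is at most $E|\sum\varepsilon_l|\le\sqrt r$. ∎

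## 5. RULES THAT ARE MONOTONE WITH A GIVEN PROBABILITY

Let $R^*(N,p)$ be the infimum of $R(d)$ over all designs with $N$ subjects and all linear rules with $P(\mathcal E)\ge p$. Put
$$r(N,p)=\min\Big[1,\Big\{\frac1N\log\frac N{1-p}\Big\}^{1/4}\Big],\qquad r(N,1)=1.$$

**Theorem 3:** Let $W=F_0$, $M>0$ and $0<p_0<1$. There are a constant $c=c(M,p_0)>0$ and an absolute constant $C_0$ such that
$$c\,r(N,p)\le R^*(N,p)\le C_0\,r(N,p)$$
for all $N\ge2$ and $p_0\le p\le1$.

PROOF. Write $\delta=1-p$. Since $R^*$ is nondecreasing in $p$ and at most $R_0$, it suffices to treat $\delta>0$.

*Upper bound.* Let $m$ be the integer part of $[N/\{2\log(N/\delta)\}]^{1/4}$. If $m<2$, use the rule $F_0$. Otherwise assign $n=\lfloor N/m\rfloor$ subjects to each dose $j/m$, for $1\le j<m$, and ignore the remaining subjects. Note that $n\ge\max\{m,N/(2m)\}$.

Let $\tilde F$ be the polygon through $(0,0)$, the points $(j/m,k_j/n)$ and $(1,1)$. Put
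$$d(t)=(1-m^{-1/2})\tilde F(t)+m^{-1/2}t.$$
For every $F$, the variance of $\tilde F(t)$ is at most $1/(4n)$. Its absolute bias on a cell is at most the increment of $F$ over that cell. Hence $E\|\tilde F-F\|^2\le1/(4n)+1/m$, and $R(d)\le5/m$.

A decrease in $d$ requires $(k_{j+1}-k_j)/n<-m^{-3/2}$ for some $j$. By Hoeffding's inequality, this has conditional probability at most $m\exp(-n/m^3)\le\delta$ for every $F$.

*Lower bound.* Constants $C$ now depend only on $M$ and $p_0$. Put $\gamma=p_0/6$, and choose $b\in(0,\frac12)$ so that
$$\mathcal G=\{F(\tfrac14)\ge b,\ F(\tfrac34)\le1-b\}$$
has probability at least $1-\gamma$. Take $\beta$ from Lemma 3(a), and put $\alpha=\beta/16$.

Let $d$ be linear with $P(\mathcal E)\ge p$. We show that there is $m_1=m_1(M,p_0)\ge4$ such that, for multiples $m\ge m_1$ of $4$,
$$R(d)\le c_0/m\quad\text{implies}\quad m^4\log(m/\delta)\le CN.\tag{5.1}$$

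Assume $R(d)\le c_0/m$, and use the notation of Lemma 2. Write $E_F$ for expectation given $F$. Let $\tau=C_1m^{-3/2}$, and for $j\in J$ put
$$I_j=1(V_j\le E_FT_j+\tau).$$
Given $F\in\mathcal G$, the events $\{T_j\le E_FT_j\}$ are independent and each has probability at least $\beta$. For large $m$, Chebyshev's inequality shows that at least $\beta m/8=2\alpha m$ of them occur, except with probability at most $\gamma$. If $T_j\le E_FT_j$ and $Z_j\le\tau$, then $I_j=1$. By Lemma 1, the event
$$\mathcal B=\mathcal E\cap\mathcal G\cap\Big\{\sum_{j\in J}I_j\ge\alpha m\Big\}$$
therefore has probability at least $p_0-5\gamma=\gamma$.

For an integer $\Lambda\ge1$, put $\sigma=\frac14\beta\{1+8N/(m\Lambda)\}^{-1/2}$, and suppose that $\sigma>\tau$. Define
$$X_j=1(T_j\ge E_FT_j+\sigma),\qquad\pi_j=E_FX_j.$$
On $\mathcal G$ we have $\pi_j\ge\beta^\Lambda$. Given $F$, the variables $I_j$ and $X_j$ are independent. If $I_jX_j=1$, then $Z_j<0$ and $\mathcal E$ fails. Averaging over $j$ gives
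$$\delta\ge m^{-1}E\Big(1_{\mathcal G}\sum_{j\in J}I_jX_j\Big)\ge\alpha\gamma\beta^\Lambda.\tag{5.2}$$

For a second bound on $\beta^\Lambda$, consider $\Xi=\sum_{j\in J}I_j(\pi_j-X_j)$. On $\mathcal B$, every $I_jX_j$ vanishes, so $\Xi\ge\alpha m\beta^\Lambda$.

For distinct $j,l\in J$, obtain $I_j^{(l)}$ from $I_j$ by resampling the responses in $S_l$, given $F$. The product $I_j^{(l)}(\pi_j-X_j)I_l$ does not involve the original responses in $S_l$. It is therefore conditionally independent of the centred variable $\pi_l-X_l$. Hence
$$\big|E_F\{I_j(\pi_j-X_j)I_l(\pi_l-X_l)\}\big|\le E_F|I_j-I_j^{(l)}|.$$
Since $V_j$ is affine in the responses, Lemma 3(b) bounds the sum of the right side over $l$ by $\sqrt m$. Thus
$$\gamma(\alpha m\beta^\Lambda)^2\le E\,\Xi^2\le m+m^{3/2}.\tag{5.3}$$

By (5.2) and (5.3), the supposition $\sigma>\tau$ implies
$$\beta^\Lambda\le C\min(\delta,m^{-1/4})\le C(\delta/m)^{1/5}.$$
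Now let $\Lambda$ be the integer part of $\log(m/\delta)/\{6\log(1/\beta)\}$. For large $m$, we have $\Lambda\ge1$ and $\beta^\Lambda\ge(\delta/m)^{1/6}>C(\delta/m)^{1/5}$. For this $\Lambda$ we must therefore have $\sigma\le\tau$, which gives
$$m^3\le C\{1+8N/(m\Lambda)\}.$$
For large $m$ the first term on the right can be absorbed, and (5.1) follows.

In particular $R(d)>0$. Let $m$ be the largest multiple of $4$ not exceeding $c_0/R(d)$. If $m<m_1$, then $R(d)\ge c_0/(m_1+4)$. Otherwise $R(d)\ge c_0/(2m)$, and (5.1) gives
$$m^4\log(N/\delta)\le4m^4\log(m/\delta)+m^4\log(N/m^4)\le CN.$$
In both cases $R(d)\ge c\,r(N,p)$. ∎

Remark: The rule in the upper bound satisfies both the risk bound and the probability bound conditionally on every $F$. Thus $r(N,p)$ is also the minimax rate over all distribution functions, for the best design, among linear rules that are monotone with probability at least $p\ge p_0$ under every $F$.

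## 6. COMPARISON OF RESTRICTED AND UNRESTRICTED RULES

Let $\hat d$ denote Kuo's estimator for the design with $n$ subjects at each dose $t_j=j/(L+1)$, so that $N=nL$.

**Corollary 1:** For this design, $R(\hat d)=O(L^{-1}+N^{-1/2})$. If $M$ is fixed, $N\to\infty$ and $L\ge N^{1/4}$, then the probability that $\hat d$ is nondecreasing tends to zero.

PROOF. Divide $(0,1)$ into $m=\min(L,\lfloor\sqrt N\rfloor)$ equal cells. Each contains at least $N/(2m)$ subjects. Estimating $F$ on each cell by the mean response there is a linear rule with risk at most $1/m+m/(2N)$. The risk of $\hat d$ is no larger.

If $L\ge N^{1/4}$, this risk is $o\{(\log N/N)^{1/4}\}$. By Theorem 3, $P(\mathcal E)$ is eventually below every $p_0>0$. ∎

Table 1 gives the limiting risks for fixed $L$ as $n\to\infty$. The unrestricted rule tends to linear interpolation, for which $R/R_0=1/(L+1)$.

The restricted values come from (3.5). By the proof of Theorem 1, $Q_t(w)$ is the minimum of a convex quadratic over the box $\prod_j[-w_j,w_j]$. It is therefore convex in $w$, and symmetric weights suffice for this design. For $L=2$ they give $6\Psi=7/18$. For $L=3$, the weights $(a,1-2a,a)$ give
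$$6\Psi=\tfrac12-\tfrac34a+\tfrac34a^2+a^3,$$
which is least at $a=(\sqrt5-1)/4$.

**Table 1. Limiting Bayes risk as a fraction of the no-sample risk**

| Number of doses | 1 | 2 | 3 | $L\to\infty$ |
|---|---|---|---|---|
| Unrestricted linear Bayes rule | 0.500 | 0.333 | 0.250 | 0 |
| Best proper linear rule | 0.500 | 0.389 | 0.369 | 0.344 |

## 7. CONCLUSIONS

The order restricted linear Bayes problem has an explicit large-sample solution. For $W=F_0$, that solution cannot remove two thirds of the prior risk. Allowing monotonicity to fail with a fixed probability restores consistency, but for fixed $M$ the risk then decreases only as $(\log N/N)^{1/4}$. We have not determined the best constant in this rate.

These results favour Kuo's suggestion of correcting the estimate afterwards. Projecting $\hat d$ in $L^2$ onto the nondecreasing functions with values in $[0,1]$ cannot increase the loss. For the design of Section 6 with $L\ge\sqrt N$, the projected rule is always proper and has risk $O(N^{-1/2})$. No linear rule achieves this rate while being monotone with probability bounded away from zero.
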